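# Independent Survivors in a Stochastic Evolutionary Game with Many Species

Claude

*Autonomous unpublished manuscript*

**Abstract.** When fitness in one environment is traded linearly against fitness in another, selection can keep any number of species in balance, and random drift decides which of them remain. We find the law of the survivors in the Moran model of Popovic and Peuckert, which has a two-state i.i.d. environment, allowing every degree of specialization and up to one species per individual. We assume that both directions of specialization are initially represented in non-vanishing proportions, and that the specialized individuals do not concentrate near the generalist strategy matched to the environment. After order $N^2$ events in a population of size $N$, either this generalist has fixed or one species of each direction remains. In the second case the two survivors are asymptotically independent. Their laws are given explicitly by a Wiener–Hopf factorization, and the approximation holds in total variation.

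**Contents.** 1 Introduction · 2 Stochastic Evolutionary Game with Many Species · 3 Discussion · 4 Appendix: Proofs of Propositions

## 1 Introduction

A trade-off between competing abilities can make very different species equally successful. In the resource competition model of Posfai et al. (2017), a linear trade-off produces a continuum of equilibria at which arbitrarily many species coexist on a few resources. Such communities can look neutral although their members are not equivalent (see also D'Andrea et al. (2020)).

In a finite population, fluctuations move the community along its equilibria and remove species one at a time. Katzenberger (1991) gave a general method for approximating such motion by a diffusion on the set of equilibria (see Durrett and Popovic (2009) for an application and Parsons and Rogers (2017) for an exposition). The reduced diffusion usually has a drift, so noise itself favours some species (Parsons and Quince (2007), Constable et al. (2016)). Butterworth and Rogers (2026) recently found that stochastic effects favour generalists in a model of evolving diets.

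Knowing the reduced diffusion does not by itself tell us who survives. In one dimension the scale function gives the answer. In higher dimensions one must solve a degenerate elliptic equation, with boundary data supplied by the same problem for each smaller community. The neutral case is exactly solvable (Baxter et al. (2007)), and weak selection can be treated perturbatively (Braga et al. (2026)). We know of no earlier exact law for the survivors of a many-species trade-off model.

The closest work is that of Popovic and Peuckert (2018). They let two specialists and one generalist compete in an environment that is resampled at each birth. They reduce the dynamics to a diffusion on a line and evaluate the extinction probability of the generalist by numerical integration. Their three species are the endpoints and the midpoint of a segment of possible strategies.

Here we allow the whole segment and ask for the joint law of the surviving species. Typically two remain, one leaning towards each environment. One would expect them to be dependent, because selection makes the two groups balance each other throughout the process. We show that, under two conditions on the initial population, they are asymptotically independent, and we compute their laws. The number of species may be as large as the population, so we work directly with the Markov chain and obtain estimates that do not depend on the dimension.

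We borrow two classical tools. The zeros of a sum of simple fractions are the elliptic coordinates on a sphere, whose orthogonality is well known (Kalnins and Miller (1986)). Sorting interlacing zeros and poles by sign gives the Wiener–Hopf factorization for mixed exponential jumps (Kuznetsov et al. (2012), Kwaśnicki (2019)). The new observation is that the noise-induced drift of this model makes the *squares* of these coordinates harmonic.

## 2 Stochastic Evolutionary Game with Many Species

### 2.1 Individual based model with a linear trade-off

Fix $q\in(0,1)$. At each event the environment is, independently, in state **c** with probability $q$ and in state **h** otherwise. Species are labelled by their *traits* $t$, which belong to a finite set $T\subset[-q,1-q]$. Species $t$ has fitness $q+t$ in **c** and $1-q-t$ in **h**. We call species $0$ the *matched generalist*. We always include $0$ in $T$, although its frequency may be zero.

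The population has size $N$. At each event a parent is chosen proportionally to its current fitness, and its offspring replaces an independently and uniformly chosen individual. Let $X(k)$ be the vector of frequencies after $k$ events. States with a single species are absorbing. In any other state $x$, with mean trait $\bar t=\sum_t tx_t$, the offspring has trait $t$ with probability

$$
b_t=x_t\Big(\frac{q(q+t)}{q+\bar t}+\frac{(1-q)(1-q-t)}{1-q-\bar t}\Big)
=x_t\big(1+\gamma(t-\bar t)\big),\qquad
\gamma=\frac{-\bar t}{(q+\bar t)(1-q-\bar t)}. \tag{1}
$$

The species $\mathsf H,\mathsf M,\mathsf C$ of Popovic and Peuckert (2018) have traits $-q,\ \frac12-q,\ 1-q$.

### 2.2 Short time dynamics and the coexistence region

Call $x$ *two-sided* if both a positive and a negative trait are present. On the scale of $N$ events the mean dynamics is $\dot x_t=\gamma x_t(t-\bar t)$. It tilts the frequencies exponentially in $t$, and carries a two-sided state to

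$$\Gamma=\{x \text{ two-sided}:\ \bar t=0\}.$$

The destination $y=\Phi(x)$ is given by

$$
y_t=\frac{x_te^{\theta t}}{Z},\qquad Z=\sum_t x_te^{\theta t},\qquad \sum_t tx_te^{\theta t}=0. \tag{2}
$$

The last sum is strictly increasing in $\theta$ and takes both signs, so it determines $\theta=\theta(x)$. We write

$$m=y_0,\qquad \sigma^2=\sum_t t^2y_t .$$

Traits differ by at most $1$, so $e^{-|\theta|}x_t\le y_t\le e^{|\theta|}x_t$.

With $K$ species the coexistence region has dimension $K-2$. The vertices of its closure correspond to the set $\{0\}$ and to the pairs $\{u,v\}$ with $u<0<v$. We call these sets *outcomes*. Let $\tau$ be the first time at which the set of species present is an outcome, and let $S$ be that outcome. If $\tau=\infty$, put $S=\emptyset$.

### 2.3 Coordinates for the long time fluctuations

For a two-sided $x$, let $T_+$ and $T_-$ be the sets of positive and negative traits present, and set

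$$R(z)=\sum_{t\ne0}\frac{y_t}{z-1/t}.$$

This function has one simple zero between each two consecutive poles, and no other zeros. One zero is $z=0$, because $y$ has mean zero. Let $\Lambda_+$ and $\Lambda_-$ be the sets of positive and negative zeros, so that $|\Lambda_\pm|=|T_\pm|-1$. Define

$$
p_t=\frac{\prod_{\lambda\in\Lambda_\pm}(t^{-2}-\lambda^2)}{\prod_{s\in T_\pm\setminus\{t\}}(t^{-2}-s^{-2})}\quad(t\in T_\pm),
\qquad p_0=1-(1-m)^2, \tag{3}
$$

with $p_t=0$ for absent species. Our candidate for the law of $S$ is

$$
\nu_x(\{0\})=p_0,\qquad \nu_x(\{u,v\})=(1-p_0)\,p_u\,p_v\quad(u<0<v). \tag{4}
$$

The weights can also be written without finding any zeros. Put

$$
\omega(\eta)=\arg\sum_t\frac{t^2y_t}{1-i\eta t}\in\Big(-\frac\pi2,\frac\pi2\Big),\qquad
r(t)=2\exp\Big(\frac2\pi\int_0^\infty\frac{t|t|\,\eta}{1+t^2\eta^2}\,\omega(\eta)\,d\eta\Big). \tag{5}
$$

**Proposition 1.** *For every two-sided $x$ and every $t\neq0$ in $T$,*

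$$p_t=\frac{r(t)\,y_t}{1-m}. \tag{6}$$

*The function $r$ satisfies $|\log(r/2)|\le1/\sigma^2$. The weights $p_t$ form a probability distribution on each of $T_+$ and $T_-$, so $\nu_x$ is a probability distribution on outcomes. Moreover*

$$\sum_{u<0<v}u^2v^2\,\nu_x(\{u,v\})=\sigma^4. \tag{7}$$

The proof factorizes $zR(z)$ according to the signs of its zeros and poles. For imaginary $z$ we have $zR(z)=1-Ee^{z\xi}$, where $\xi$ is a trait drawn from $y$ multiplied by an independent standard exponential variable. This is therefore the Wiener–Hopf factorization of the random walk with steps $\xi$.

Formula (2) makes sense for all nonnegative two-sided vectors, normalized or not. We use it to extend the quantities above to such vectors. Summing over the species present, define

$$\mathcal LF=\sum_t x_t\,\partial_t^2F,\qquad [F,G]=\sum_t x_t\,\partial_tF\,\partial_tG,$$

where $\partial_t=\partial/\partial x_t$. Then $\mathcal L(FG)=F\mathcal LG+G\mathcal LF+2[F,G]$. For a smooth function $F$ of $\Phi(x)$, the mean change during one event at $x\in\Gamma$ is $N^{-2}\mathcal LF$ to leading order (see (13) below).

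**Proposition 2.** *At every $x\in\Gamma$, the functions $p_0$ and $\lambda^2$, for $\lambda\in\Lambda_+\cup\Lambda_-$, are annihilated by $\mathcal L$ and are pairwise orthogonal for $[\cdot,\cdot]$. Consequently, on $\Gamma$, the operator $\mathcal L$ annihilates every $p_t$ and every function $x\mapsto\nu_x(A)$, where $A$ is a set of outcomes. Also*

$$
\sum_{t\in T_+\cup T_-}\frac{[p_t,p_t]}{p_t}=\frac1{1-m}\sum_{\lambda\in\Lambda_+\cup\Lambda_-}r(1/\lambda). \tag{8}
$$

The weights of positive traits depend only on the positive zeros, and those of negative traits only on the negative zeros. The speed of each zero depends on the whole community, but orthogonality suffices to make the products in (4) harmonic. Identity (8) will control the time needed to reach an outcome.

### 2.4 Probabilities of survival and of fixation

Let the trait set and the initial state $X(0)=x^N$ depend on $N$, with no restriction on the number of species. We assume

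$$
\liminf_{N\to\infty}\ \min\Big\{\sum_{t>0}t\,x^N_t,\ \sum_{t<0}|t|\,x^N_t\Big\}>0, \tag{A1}
$$

$$
\lim_{\varepsilon\downarrow0}\ \limsup_{N\to\infty}\sum_{0<|t|<\varepsilon}x^N_t=0. \tag{A2}
$$

Both conditions hold if $T$ is fixed and $x^N$ has a two-sided limit. They also hold if the initial trait distributions converge weakly to a law that charges both signs and has no atom at $0$. Our main result is the following.

**Proposition 3.** *Under (A1) and (A2),*

$$\lim_{L\to\infty}\limsup_{N\to\infty}P(\tau>LN^2)=0
\qquad\text{and}\qquad
\lim_{N\to\infty}\ \sup_A\big|P(S\in A)-\nu_{x^N}(A)\big|=0,$$

*where the supremum is over all sets of outcomes.*

Thus the matched generalist fixes with asymptotic probability $1-(1-m)^2$. Otherwise the two survivors are asymptotically independent, with the laws (3) evaluated at the initial state.

The proof is by optional stopping. Formula (5) shows that $\nu_x(A)$ is smooth in $x$, uniformly in the number of species and up to the faces where species disappear. An entropy estimate based on (8) gives the time bound.

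A surviving pair is stable under the mean dynamics, but in a finite population one of its members is eventually lost. In the symmetric environment the final winner has a simple description.

**Proposition 4.** *Let $q=\frac12$, let $T$ be fixed, and let $x^N$ converge to a two-sided $x$. Then the trait that ultimately fixes converges in law. Its limit is obtained by drawing an outcome from $\nu_x$ and taking the member with the smallest absolute value, with ties decided by a fair coin.*

### 2.5 Examples

*The original three species.* For $q=\frac12$, equation (2) gives $m=x_{\mathsf M}/(x_{\mathsf M}+2\sqrt{x_{\mathsf C}x_{\mathsf H}})$. The limiting probability that the generalist is lost is therefore

$$\frac{4x_{\mathsf C}x_{\mathsf H}}{\big(x_{\mathsf M}+2\sqrt{x_{\mathsf C}x_{\mathsf H}}\big)^2}.$$

For $q>\frac12$, species $\mathsf M$ is not matched, and $\mathsf C$ belongs to $S$ with probability tending to one. Here $\sigma^2=q(1-q)-y_{\mathsf M}/4$. By (7), the partner of $\mathsf C$ is $\mathsf M$ with limiting probability

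$$\frac{y_{\mathsf M}\big(8q(1-q)-y_{\mathsf M}\big)}{4(1-q)^2(4q-1)}.$$

*Four species.* Take $q=\frac12$, traits $(-\frac12,-\frac14,\frac16,\frac12)$ and frequencies $(45,64,81,50)/240$. This state lies on $\Gamma$, and the zeros of $R$ are $-3,0,4$. In the limit, the negative survivor has law $(\frac5{12},\frac7{12})$, and the positive survivor independently has law $(\frac58,\frac38)$.

*Mirror species.* By (5), $r(t)r(-t)=4$. Hence $\nu_x(\{-t,t\})=4y_{-t}y_t$, whichever other species are present.

*Symmetric communities.* If $x_t=x_{-t}$ for all $t$, then $\omega=0$ and $r=2$. For instance, take $q=\frac12$ and $N$ individuals with distinct traits spaced evenly over $[-\frac12,\frac12]$. The ancestors of the two survivors are asymptotically independent uniform choices from the two halves of the population. For a fixed two-sided symmetric community with $q=\frac12$, Proposition 4 says that the absolute trait of the final winner is asymptotically the smaller of two independent samples of $|t|$ from the initial population.

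## 3 Discussion

In a neutral Moran model the winner is one sample from the initial population. With two environments and a linear trade-off, this rule becomes two independent samples, one from each side of the matched strategy. The initial competition reweights these samples by $e^{\theta t}$. The long fluctuating phase reweights them again by $r(t)$, which measures the asymmetry of the balanced community.

The formulae also quantify the advantage of being a generalist. A matched generalist with balanced frequency $m$ fixes with probability close to $2m-m^2$, although it has no selective advantage anywhere on $\Gamma$. Adding it to a community does not change $\theta$ or the zeros of $R$. It therefore leaves unchanged the limiting law of the pair that survives when it fails.

The proof uses the exact linearity of the trade-off, the two environmental states, and their independent resampling. We do not know whether a comparable formula exists for general communities in three or more environments.

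## 4 Appendix: Proofs of Propositions

### 4.1 Proof of Proposition 1

Define

$$
\kappa_\pm(z)=\frac{z\prod_{\lambda\in\Lambda_\pm}(z-\lambda)}{\prod_{t\in T_\pm}(z-1/t)},\qquad
R_\pm(w)=\frac{\prod_{\lambda\in\Lambda_\pm}(w-\lambda^2)}{\prod_{t\in T_\pm}(w-t^{-2})}
=\sum_{t\in T_\pm}\frac{p_t}{w-t^{-2}} .
$$

The last equality is the partial fraction expansion. Letting $w\to\infty$ in it gives $\sum_{T_\pm}p_t=1$. Comparing zeros, poles and leading coefficients,

$$
zR(z)=(1-m)\kappa_+(z)\kappa_-(z),\qquad z^2R_\pm(z^2)=\kappa_\pm(z)\kappa_\pm(-z). \tag{9}
$$

The coefficients of $z^2$ at the origin give

$$-\sigma^2=(1-m)\kappa_+'(0)\kappa_-'(0),\qquad \sum_{T_\pm}t^2p_t=\kappa_\pm'(0)^2.$$

These two identities prove (7).

Let $Q(z)=\kappa_+(-z)/\kappa_-(z)$. It is a product of factors $(z+c_j)/(z+d_j)$ with $c_j,d_j>0$. Hence $\log Q(z)=\sum_j\int_{d_j}^{c_j}(z+s)^{-1}ds$ for $\operatorname{Re}z\ge0$. The identity

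$$f(a)=-\frac2\pi\int_0^\infty\frac{\eta\,\operatorname{Im}f(i\eta)}{\eta^2+a^2}\,d\eta\qquad(a>0)$$

holds for $f(z)=(z+s)^{-1}$, $s>0$, by direct integration. It therefore holds for $f=\log Q$.

By (9), and because $y$ has mean zero,

$$
Q(i\eta)=\frac{(1-m)|\kappa_+(i\eta)|^2}{i\eta R(i\eta)},\qquad
i\eta R(i\eta)=\eta^2\sum_t\frac{t^2y_t}{1-i\eta t}.
$$

Thus $\operatorname{Im}\log Q(i\eta)=-\omega(\eta)$, since both sides are continuous, agree modulo $2\pi$, and vanish as $\eta\downarrow0$. It follows that $r(1/z)=2Q(z)$ for $z>0$, and $r(1/z)=2/Q(-z)$ for $z<0$. Together with (9) this gives

$$2(1-m)\,z\,R_\pm(z^2)=r(1/z)R(z)\qquad(\pm z>0). \tag{10}$$

Taking residues at $z=1/t$ proves (6), and hence that $p_t>0$ on $T_\pm$.

It remains to bound $r$. Write $\langle f,y\rangle=\sum_tf(t)y_t$ and put

$$\alpha_\eta(t)=\frac{(1+\eta^2)t^2}{1+\eta^2t^2},\qquad \beta_\eta(t)=\frac{\eta(t^3-t)}{1+\eta^2t^2}.$$

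Then $(1+\eta^2)t^2/(1-i\eta t)=\alpha_\eta(t)+i\beta_\eta(t)+i\eta t$. Since $y$ has mean zero and $|t|\le1$,

$$
\omega(\eta)=\arg\langle\alpha_\eta+i\beta_\eta,y\rangle,\qquad
t^2\le\alpha_\eta(t)\le1,\qquad |\beta_\eta(t)|\le\tfrac12,\qquad
\int_0^\infty|\beta_\eta(t)|\frac{d\eta}\eta\le\frac\pi2. \tag{11}
$$

Hence $|\omega(\eta)|\le\langle|\beta_\eta|,y\rangle/\sigma^2$. The kernel in (5) is at most $1/\eta$ in absolute value, so $|\log(r/2)|\le1/\sigma^2$. ∎

### 4.2 Proof of Proposition 2

We vary only the coordinates of species that are present, and evaluate at $x\in\Gamma$, where $\theta=0$ and $Z=1$. From (2), $\partial_t\theta=-t/\sigma^2$.

Fix a nonzero zero $\lambda$ of $R$. It is the smooth local solution of $g(x,\theta(x),\lambda(x))=0$, where

$$g(x,\vartheta,z)=\sum_tx_te^{\vartheta t}\frac{t}{zt-1}.$$

Put $w_t=t/(\lambda t-1)$, $D=\sum x_tw_t^2=-R'(\lambda)$ and $M=\sum x_tw_t^3$. From $R(\lambda)=0$ and the identity $\lambda tw_t=t+w_t$ we obtain, successively,

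$$\sum x_tw_t=0,\qquad\sum x_t\,tw_t=0,\qquad\sum x_t\,t^2w_t=\sigma^2/\lambda .$$

Thus $g_\vartheta=0$, $g_{\vartheta\vartheta}=\sigma^2/\lambda$, $g_z=-D$ and $g_{zz}=2M$. Differentiating the equation for $\lambda$ once gives $\partial_t\lambda=w_t/D$. Differentiating it twice gives

$$
D\,\partial_t^2\lambda=2tw_t\,\partial_t\theta-2w_t^2\,\partial_t\lambda
+g_{\vartheta\vartheta}(\partial_t\theta)^2+2g_{\vartheta z}\,\partial_t\theta\,\partial_t\lambda+g_{zz}(\partial_t\lambda)^2 .
$$

Multiply by $x_t$ and sum over $t$. Term by term,

$$D\,\mathcal L\lambda=-\frac2\lambda-\frac{2M}D+\frac1\lambda+0+\frac{2M}D=-\frac1\lambda .$$

Since $[\lambda,\lambda]=1/D$, we conclude that $\mathcal L(\lambda^2)=2\lambda\mathcal L\lambda+2[\lambda,\lambda]=0$.

If $\tilde\lambda$ is another nonzero zero, then $(\tilde\lambda-\lambda)w_t\tilde w_t=w_t-\tilde w_t$. Summing against $x_t$ gives $[\lambda,\tilde\lambda]=0$.

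Next consider $m=x_0/Z$. By (2), $\partial_tZ=e^{\theta t}$ identically. At $x$ we therefore have $\partial_tZ=1$, $\mathcal LZ=-1$ and $\mathcal L(1/Z)=3$. It follows that

$$\partial_tm=\mathbf 1_{\{t=0\}}-m,\qquad\mathcal Lm=m,\qquad[m,m]=m(1-m),\qquad[m,\lambda]=0,$$

where the last equality uses $w_0=0$. Hence $\mathcal L\big((1-m)^2\big)=0$, and $p_0$ is orthogonal to every $\lambda^2$.

Each $p_t$ and each $\nu_x(A)$ is a polynomial in $p_0$ and the $\lambda^2$, of degree at most one in each variable. The product rule shows that $\mathcal L$ annihilates it.

Finally, by orthogonality and (3),

$$
\sum_{t\in T_\pm}\frac{[p_t,p_t]}{p_t}
=\sum_{\lambda\in\Lambda_\pm}\frac{4\lambda^2}{-R'(\lambda)}\sum_{t\in T_\pm}\frac{p_t}{(\lambda^2-t^{-2})^2}
=\sum_{\lambda\in\Lambda_\pm}\frac{4\lambda^2R_\pm'(\lambda^2)}{R'(\lambda)} .
$$

Differentiating (10) at $z=\lambda$ shows that the last summand equals $r(1/\lambda)/(1-m)$. This proves (8). ∎

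### 4.3 Proof of Proposition 3

Suppose both sums in (A1) are at least $a>0$. If $\theta>0$, then (2) and the Cauchy–Schwarz inequality give

$$\theta a^2\le\theta\sum_{t>0}t^2x_t\le\sum_{t>0}tx_te^{\theta t}=\sum_{t<0}|t|x_te^{\theta t}\le1.$$

The case $\theta<0$ is symmetric. Also $\sigma^2\ge e^{-|\theta|}a^2$. We can therefore fix $\Theta\ge1$ and $\delta_0\in(0,1)$ such that, for large $N$,

$$|\theta(x^N)|\le\Theta-1,\qquad \sigma^2(x^N)\ge\delta_0.$$

For $\delta\in(0,\delta_0]$, let $\mathcal G$ be the set of two-sided probability vectors with $|\theta|\le\Theta$ and $\sigma^2\ge\delta$. Note that $\Phi(\mathcal G)\subset\mathcal G$. Below, $c$, $C$ and the constants in $O(\cdot)$ depend only on $\Theta$ and $\delta$. In particular they do not depend on $T$. We take $N$ large, and $\|\cdot\|$ denotes the $\ell^1$ norm.

**Step 1: smoothness independent of the dimension.** Call a function *regular* if, around each $x\in\mathcal G$, it extends holomorphically to the complex ball $\|\xi-x\|<c$ and is bounded there by $C$. By Cauchy's estimates, its partial derivatives of order at most three are then uniformly bounded on the balls of half that radius.

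Let $x\in\mathcal G$, $\theta=\theta(x)$ and $|\vartheta-\theta|\le1$. Then

$$\Big|\sum_tt\xi_te^{\vartheta t}-Z\sigma^2(\vartheta-\theta)\Big|\le e^{\Theta+1}\big(\|\xi-x\|+|\vartheta-\theta|^2\big),\qquad Z\sigma^2\ge e^{-\Theta}\delta .$$

By Rouché's theorem, for $\|\xi-x\|<c$ the sum has a unique zero $\theta(\xi)$ in a small fixed disc around $\theta$. This zero is simple, is holomorphic in $\xi$, and satisfies $|\theta(\xi)-\theta|\le C\|\xi-x\|$.

After reducing $c$, the vector $y'=\Phi(\xi)$ is holomorphic and $\|y'-y\|\le\delta/4$. In particular, nonnegative vectors in the ball are two-sided. Since $1-m\ge\sigma^2\ge\delta$ on $\mathcal G$, the functions $e^{\theta t}$, $Z$, $1-m$, $2-m$ and their reciprocals are regular.

By (11), both numbers $\langle\alpha_\eta\pm i\beta_\eta,y'\rangle$ have real part at least $\delta/2$. So $\omega(\eta)$ has the holomorphic extension

$$\frac1{2i}\Big(\log\langle\alpha_\eta+i\beta_\eta,y'\rangle-\log\langle\alpha_\eta-i\beta_\eta,y'\rangle\Big),$$

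whose modulus is at most $2\delta^{-1}|\langle\beta_\eta,y'\rangle|$. The integral bound in (11) shows that $\log r(t)$ is regular, uniformly in $t$.

By (6) and $p_0=m(2-m)$, we conclude that for every $t\in T$,

$$p_t=x_t\rho_t(x),\qquad\text{with }\rho_t\text{ and }1/\rho_t\text{ regular}. \tag{12}$$

Since $\sum_t|\xi_t|$ is bounded on the balls, all the functions $\sum_t a_tp_t$ with $|a_t|\le1$, and all the functions $\nu_x(A)$, are regular with common constants.

**Step 2: one event.** Suppose the chain is at $x\in\mathcal G$, and write $\Delta$ for the change during the next event. Let $V(\vartheta)$ be the trait variance after tilting $x$ by $e^{\vartheta t}$. For $\vartheta$ between $0$ and $\theta$ we have $e^{-\Theta}\delta\le V(\vartheta)\le1$. Moreover

$$\bar t=-\int_0^\theta V(\vartheta)\,d\vartheta,\qquad V(0)\le(q+\bar t)(1-q-\bar t)\le1 .$$

Hence $\gamma$ has the sign of $\theta$, and $c|\theta|\le|\gamma|\le C|\theta|$. In particular $|b_t-x_t|+|y_t-x_t|\le C|\theta|x_t$.

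Let $F$ be a regular function that depends only on $\Phi(x)$. It is unchanged under the maps $x_t\mapsto x_te^{\ell+\vartheta t}$. Differentiating this invariance gives

$$\sum_tx_t\partial_tF=\sum_ttx_t\partial_tF=0,\qquad\sum_sx_s\partial_s\partial_tF=-\partial_tF,$$

$$x_t^j\,\partial_t^jF(x)=y_t^j\,\partial_t^jF(y)\qquad(j=1,2).$$

By (1), also $\sum_tb_t\partial_tF=0$.

The jump of the chain is $(e_I-e_J)/N$, where $I$ and $J$ are independent with laws $b$ and $x$. In Taylor's formula, the first order terms and the term $\partial_I\partial_JF$ therefore have mean zero. Thus

$$
E\Delta F=\frac1{2N^2}\sum_t(b_t+x_t)\partial_t^2F(x)+O(N^{-3})
=\frac{\mathcal LF(y)}{N^2}+O\Big(\frac{|\theta|}{N^2}+\frac1{N^3}\Big). \tag{13}
$$

Similarly $\Delta F=(\partial_IF-\partial_JF)/N+O(N^{-2})$, and

$$E(\partial_IF-\partial_JF)^2\ge\sum_tx_t\big(\partial_tF(x)\big)^2\ge e^{-\Theta}[F,F](y).$$

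Therefore

$$E(\Delta F)^2\ge cN^{-2}[F,F](y)-CN^{-4}. \tag{14}$$

Under the same maps, $\theta$ changes to $\theta-\vartheta$. So $\sum x_t\partial_t\theta=0$ and $\sum tx_t\partial_t\theta=-1$, and

$$E\Delta\theta=-\gamma/N+O(N^{-2}),\qquad|\Delta\theta|\le C/N. \tag{15}$$

**Step 3: staying near $\Gamma$.** Let $k_0=\lceil\Theta N^{3/2}\rceil$. Put $\epsilon_k=\Theta$ for $k<k_0$, and $\epsilon_k=N^{-1/4}$ for $k\ge k_0$. Let $\zeta$ be the first $k$ at which one of the following holds:

- only two species are present;
- $\sigma^2(X(k))<\delta$;
- $|\theta(X(k))|>\epsilon_k$.

Before $\zeta$ the chain is in $\mathcal G$. By Step 1, $X(\zeta)$ is still two-sided, and $\zeta\le\tau$. Let $B_1$ be the event that $\zeta<\infty$ and the third condition holds at $\zeta$.

Put $\phi=\sqrt N\theta$ and $W=\cosh\phi$. On $\mathcal G$, (15) gives

$$E\Delta W\le\frac{-c\,\phi\sinh\phi+C\cosh\phi}N\le\frac{C'-W}N .$$

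By induction, $E[W(X(k));\,k\le\zeta]\le e^{(\Theta-1)\sqrt N-k/N}+C'$. Markov's inequality and a union bound give

$$
P(B_1,\ \zeta\le N^3)\le k_0\,\frac{e^{(\Theta-1)\sqrt N}+C'}{\cosh(\Theta\sqrt N)}+N^3\,\frac{1+C'}{\cosh (N^{1/4})}\longrightarrow0. \tag{16}
$$

**Step 4: the time bound.** Let $K$ be the number of species present. Put $\varphi(p)=-p\log p$ and $\mathcal H=\sum_{t\in T}\varphi(p_t)$. Since $0\le\varphi(p)\le\sqrt p$ on $[0,1]$ and $\sum_t p_t\le3$, we have $0\le\mathcal H\le\sqrt{3K}$.

Suppose the chain is at $x\in\mathcal G$, with $|\theta|\le N^{-1/4}$ and $K\ge3$. A species that is present has $x_t\ge1/N$. By (12), $p_t\ge c/N$, and one event multiplies $p_t$ by at most $C$. Absent species stay absent. Since $\varphi''(p)=-1/p$,

$$\Delta\mathcal H\le\sum_{t:\,x_t>0}\varphi'(p_t)\,\Delta p_t-c\sum_{t:\,x_t>0}\frac{(\Delta p_t)^2}{p_t}.$$

The coefficients $\varphi'(p_t)$ are $O(\log N)$. Treating them as constants, (13) and Proposition 2 show that the first sum has expectation $O(N^{-9/4}\log N)$.

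For the second sum we claim that

$$\sum_{t:\,x_t>0}\frac{[p_t,p_t](y)}{p_t}\ge c(K-2)\ge \frac{cK}3 .$$

If species $0$ is absent, this follows from (8), because there are $K-2$ nonzero zeros and $r\ge2e^{-1/\delta}$. If it is present, there are $K-3$ such zeros, and the additional term is $[p_0,p_0]/p_0=4(1-m)^3/(2-m)\ge2\delta^3$.

Applying (14) to each $p_t$, we obtain a constant $c_1>0$ such that

$$E\Delta\mathcal H\le CN^{-9/4}\log N-cKN^{-2}+CKN^{-3}\le-c_1KN^{-2}.$$

Let $h_k=E[\mathcal H(X(k));\,k<\zeta]$. For $k\ge k_0$,

$$h_k-h_{k+1}\ge\frac{c_1}{N^2}E[K(X(k));\,k<\zeta]\ge\frac{c_1}{N^2}\max\Big\{\frac{h_k^2}3,\ P(k<\zeta)\Big\}.$$

The first term in the maximum shows that $1/h_k$ grows by at least $c_1/(3N^2)$ per step while $h_k$ stays positive. Hence $h_{k_0+N^2}\le3/c_1$. Summing the bound given by the second term over $k\ge k_0+N^2$ yields

$$E\zeta\le CN^2. \tag{17}$$

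Together with (16), this proves $P(B_1)\to0$.

By (13), Proposition 2 and optional stopping, uniformly in $A$,

$$\big|E\nu_{X(\zeta)}(A)-\nu_{x^N}(A)\big|\le C\big(k_0N^{-2}+N^{-9/4}E\zeta\big)\le CN^{-1/4}. \tag{18}$$

**Step 5: a common matched generalist fixes.** Let $f=1-x_0$. By (1), $b_0=x_0(1-\gamma\bar t)\ge x_0$ in every nonabsorbing state. So $f$ decreases by $1/N$ with probability at least $x_0f$, and increases by $1/N$ with probability at most $x_0f$. For $0<f\le\frac12$, Taylor's formula gives

$$E\Delta\sqrt f\le-\frac{x_0f}{8N^2f^{3/2}}\le-\frac1{16N^2}.$$

Start from $f=f_0\le\frac12$, and let $\chi$ be the exit time of $f$ from $(0,\frac12]$. Optional stopping gives $E\sqrt{f(\chi)}+E\chi/(16N^2)\le\sqrt{f_0}$. By Markov's inequality,

$$P(\text{species }0\text{ has not fixed within }N^2\text{ events})\le16\sqrt{f_0}. \tag{19}$$

This bound is trivial for $f_0>\frac12$.

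**Step 6: conclusion.** Let $B_2$ be the event that $B_1$ fails and more than two species are present at time $\zeta$. Outside $B_1\cup B_2$ we have $\tau=\zeta$, and $\nu_{X(\zeta)}$ is the point mass at $S$.

On $B_2$, the state $X(\zeta)$ has $\sigma^2<\delta$ and $|\theta|\le\Theta$. Let $A_\delta$ be the set of pairs $\{u,v\}$ with $\min(|u|,v)<\delta^{1/4}$. Every other pair has $u^2v^2\ge\delta$, so by (7) those pairs have total mass at most $\sigma^4/\delta\le\delta$. Thus $1-p_0\le\nu_{X(\zeta)}(A_\delta)+\delta$ on $B_2$. By (18) and Proposition 1,

$$
\iota(\delta):=\limsup_NE\big[1-p_0(X(\zeta));\,B_2\big]
\le\delta+2e^{\Theta+1/\delta_0}\limsup_N\sum_{0<|t|<\delta^{1/4}}x_t^N .
$$

By (A2), $\iota(\delta)\to0$ as $\delta\downarrow0$.

On $B_2$ we also have $f\le e^\Theta(1-m)=e^\Theta(1-p_0)^{1/2}$ at time $\zeta$. The strong Markov property, (19) and Jensen's inequality give

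$$
\limsup_NP\big(B_2,\ \text{species }0\text{ has not fixed by time }\zeta+N^2\big)\le16e^{\Theta/2}\iota(\delta)^{1/4}. \tag{20}
$$

If species $0$ fixes, then $S=\{0\}$. The measure $\nu_{X(\zeta)}$ is at total variation distance $1-p_0(X(\zeta))$ from the point mass at this outcome. Combining these facts with (18), (20) and $P(B_1)\to0$,

$$\limsup_N\ \sup_A\big|P(S\in A)-\nu_{x^N}(A)\big|\le\iota(\delta)+16e^{\Theta/2}\iota(\delta)^{1/4}.$$

Similarly, (17) and (20) give

$$\lim_{L\to\infty}\limsup_NP(\tau>LN^2)\le16e^{\Theta/2}\iota(\delta)^{1/4}.$$

Since $\Theta$ does not depend on $\delta$, letting $\delta\downarrow0$ proves both assertions. ∎

### 4.4 Proof of Proposition 4

Conditions (A1) and (A2) hold, and $\nu_{x^N}\to\nu_x$ by Step 1 above. By Step 6, the probability that $S$ is a pair and $|\theta(X(\tau))|>\Theta$ tends to zero. Since $T$ is fixed, it suffices to consider two species $u<0<v$, with $j\in[cN,(1-c)N]$ individuals of species $v$, for some fixed $c>0$.

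The number of individuals of species $v$ is a birth and death chain. When it equals $l$, the mean trait is $z_l=u+(v-u)l/N$. For $q=\frac12$, equation (1) reads $b_t=x_t(1-4t\bar t)/(1-4\bar t^2)$. The ratio of the downward to the upward transition probability is therefore $e^{\psi(z_l)}$, where

$$\psi(z)=\log\frac{1-4uz}{1-4vz}.$$

By the gambler's ruin formula, species $v$ fixes with probability

$$\frac{\sum_{l=0}^{j-1}\pi_l}{\sum_{l=0}^{N-1}\pi_l},\qquad\pi_l=\exp\sum_{n=1}^l\psi(z_n). \tag{21}$$

The function $\psi$ is strictly increasing and integrable on $(u,v)$, and $\psi(0)=0$. Hence $N^{-1}\log\pi_l=\Psi(z_l)+o(1)$ uniformly in $l$, where

$$\Psi(z)=\frac1{v-u}\int_u^z\psi(s)\,ds$$

is strictly convex and vanishes at $u$.

Suppose $|u|<v$. For $0<z<|u|$,

$$\psi(z)+\psi(-z)=\log\frac{1-16u^2z^2}{1-16v^2z^2}>0,$$

so $\Psi(v)>0$. By convexity, $\Psi(z_l)\le(1-c)\Psi(v)$ for $l<j$. Comparing the numerator of (21) with $\pi_{N-1}$ shows that (21) tends to zero. The case $|u|>v$ follows by reflection.

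If $|u|=v$, then $\psi$ is odd, so $\pi_l=\pi_{N-1-l}$ and $\Psi(v)=0$. The terms with $cN-1\le l\le(1-c)N$ are exponentially small by strict convexity, while $\pi_0=1$. Hence (21) tends to $\frac12$. ∎
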